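# Identifying Diffusion Models from a Single Feature via Probability Flow Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Probability flow distance ($\mathtt{PFD}$) feeds two diffusion models the same noise and compares their outputs through an image descriptor. It is known to be a metric when the descriptor is the identity. Descriptors used in practice are far from injective, which is the source of the blind spots of feature-based evaluation. We show that sharing the noise can remove these blind spots, even when the descriptor returns **one number per image**. (1) On Gaussian-smoothed bounded distributions, $\mathtt{PFD}$ with a ReLU descriptor is a metric if and only if the descriptor is not constant along a fixed direction. (2) One random ReLU network of polynomial width controls the pixel error of all smooth students at once, including students trained against it. The loss is only logarithmic in the dimension. (3) The resulting trade-off between the visibility and the roughness of an error is sharp.

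## 1 Introduction

Generative models of images are usually compared through a descriptor $\Psi:\mathbb R^d\to\mathbb R^m$ with $m\ll d$. Metrics such as $\mathtt{FID}$ [Heu+17] depend only on the law of the features. They therefore have a *perceptual null space*: a model can improve its score without improving its images [Kyn+23].

Zhang et al. [Zha+25] proposed to compare a teacher $F$ and a student $G$ on a common Gaussian seed $z$:
$$\mathtt{PFD}_\Psi(F,G)=\big(\mathbb E\,|\Psi(F(z))-\Psi(G(z))|^2\big)^{1/2}.$$
For $\Psi=\mathrm{id}$, they show that this is a metric and that it dominates the Wasserstein distance $W_2$. Later stability theory [CPZ25, CEP26] also treats $\Psi=\mathrm{id}$. However, the findings of [Zha+25] on scaling, double descent and bias–variance are measured with learned, non-injective descriptors. To our knowledge, no existing result says that a small value of this measured quantity, or even the value zero, implies that the student has learned the distribution.

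A count suggests that no such result should hold. The equation $\Psi\circ G=\Psi\circ F$ places $m$ constraints on $d$ unknown functions, so every image can slide along a level set of dimension $d-m$.

**Our Contribution.** We show that this count is misleading. The level sets of a ReLU network have creases, and a smooth generator cannot follow them.

- **Exact identifiability.** We characterize the ReLU descriptors for which $\mathtt{PFD}$ is a metric on all Gaussian-smoothed bounded distributions (Theorem 1). The criterion involves neither the depth nor the number of features. The value of the brightest pixel satisfies it.
- **A certificate from one feature.** Fix any early-stopped diffusion teacher with bounded data and draw one random ReLU descriptor. Then $\mathtt{PFD}_\Psi$ bounds the pixel error of every student, up to the high-frequency part of that error (Theorem 2). For rapidly decaying spectra, a score of $\varepsilon$ certifies $W_2\le\varepsilon\,\mathrm{polylog}(d/\varepsilon)$. This also holds for any Lipschitz descriptor after a random perturbation.
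- **Sharpness.** We construct students with score exactly zero for which Theorem 2 is tight up to a constant (Theorem 3). Without shared noise, one random feature misses even a student that blanks half of the pixels.

## 2 PFD with a Non-Injective Descriptor

In this section we recall the noise-to-image mapping (Section 2.1) and determine when $\mathtt{PFD}_\Psi$ is a metric (Section 2.2).

Throughout, $d\ge2$, $1\le m\le d$, and descriptors are Lipschitz. Seeds have law $\gamma=\mathcal N(0,I_d/d)$, so that seeds and rescaled images have norm of order one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(\gamma)$ norm, and $a\wedge b=\min(a,b)$. The letters $c,C$ denote positive absolute constants that may change between lines.

### 2.1 The Noise-to-Image Mapping

Samplers stop at a positive noise level $\tau$. We therefore work with the class
$$\mathcal S=\{\mu*\mathcal N(0,\tau^2I_d/d):\ \mu\text{ compactly supported},\ \tau>0\}.$$
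The data law $\mu$ is otherwise arbitrary. It may be empirical or lie on a manifold.

The probability flow ODE [Son+21] is $\dot x_t=(x_t-\mathbb E[x_0\mid x_0+tz=x_t])/t$, where $x_0\sim\mu$ and $z\sim\gamma$ are independent. In the variables $s=1/t$ and $y_s=x_t/t$, it becomes
$$\frac{dy_s}{ds}=b(s,y_s),\qquad b(s,y)=\frac{\int x\,e^{d(s\langle y,x\rangle-s^2|x|^2/2)}\mu(dx)}{\int e^{d(s\langle y,x\rangle-s^2|x|^2/2)}\mu(dx)}.\tag{1}$$
For $p\in\mathcal S$, set $\Phi_p(z)=\tau y_{1/\tau}$, where $y_0=z$. This is the mapping of [Zha+25] for $p$, started from $Tz$, in the limit $T\to\infty$. We write $\mathtt{PFD}_\Psi(p,q)=\mathtt{PFD}_\Psi(\Phi_p,\Phi_q)$.

The following facts are standard (compare [KM12, MS23]).

**Lemma 1.** *The map $\Phi_p$ is an orientation-preserving real-analytic diffeomorphism of $\mathbb R^d$ that pushes $\gamma$ to $p$. If $\mu$ is supported in the ball of radius $R$ about the origin, then*
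$$|\Phi_p(z)-\tau z|\le R,\qquad |\Phi_p(z)-\Phi_p(z')|\ge\tau|z-z'|.$$

### 2.2 The Metric Property

**Definition 1 (Branches).** A descriptor $\Psi$ is *piecewise analytic* if there are distinct real-analytic maps $\psi_1,\dots,\psi_n:\mathbb R^d\to\mathbb R^m$ such that the sets $E_i=\{\Psi=\psi_i\}$ have positive measure and cover $\mathbb R^d$. The $\psi_i$ are its *branches*. A vector $v\ne0$ is a *blind direction* if $\Psi(x+tv)=\Psi(x)$ for all $x$ and $t$.

Networks built from ReLU, max-pooling and everywhere analytic layers are piecewise analytic. Their branches are obtained by freezing the activation pattern.

**Theorem 1.** *Let $\Psi$ be piecewise analytic.*

1. *If the stacked map $(\psi_1,\dots,\psi_n)$ has finite fibers, then $\mathtt{PFD}_\Psi$ is a metric on $\mathcal S$.*
2. *If the branches are affine, then $\mathtt{PFD}_\Psi$ is a metric on $\mathcal S$ if and only if $\Psi$ has no blind direction.*

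The proofs are in Appendix B. Although each image activates one branch, shared noise lets $\mathtt{PFD}$ see all branches at every image.

For instance, $\Psi(x)=\max_i x_i$ gives a metric, although the law of this feature is unchanged by any permutation of the pixels. By contrast, $\mathtt{FID}$ is not a metric on $\mathcal S$ for any descriptor, since for fixed $\tau$ it depends on finitely many linear functionals of $\mu$.

**Example 1 (Smooth densities are not enough).** On $\mathbb R^2$, the descriptor $\Psi(x)=x_1+\max(x_2,0)$ has no blind direction. Let $p=\gamma$. Let $q$ be the product measure obtained by smoothly perturbing the second marginal density on a compact subset of $(-\infty,0)$. For product measures, the flow acts on each coordinate by increasing rearrangement. Hence $\mathtt{PFD}_\Psi(p,q)=0$ although $p\ne q$.

## 3 Quantifying Pixel Errors via a Single Feature

Theorem 1 rests on analytic continuation and gives no rate. We now prove a quantitative statement. It allows arbitrary students, including few-step generators that do not come from a score.

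Call a measurable map $G:\mathbb R^d\to\mathbb R^d$ a *generator* if $|G(z)|\le1+|z|$ for all $z$.

**Assumption 1 (The teacher responds to its seed).** The teacher $F$ is a generator, and there are $\lambda\in(0,1]$ and $\beta\in[e^{-d},1]$ such that, for every $\varrho\in[-1,1]$, seeds $z,z'$ with correlation $\varrho$ satisfy
$$\mathbb P\big(|F(z)-F(z')|<\lambda\sqrt{1-\varrho}\big)\le\beta.$$

This holds automatically for diffusion teachers. For any $\mu$ on the unit ball and any $\tau\le1$, the map $\Phi_p$ satisfies it with $\lambda=\tau/4$ and $\beta=e^{-d}$. Indeed, $z-z'$ has the law of $\sqrt{2(1-\varrho)}\,z$, so the claim follows from Lemma 1 and the Chernoff bound $\mathbb P(|z|\le s)\le(\sqrt e\,s)^d$. A larger $\beta$ lets $\lambda$ reflect the typical sensitivity of the teacher.

**Definition 2 (Random descriptor).** Let $\sigma(t)=\max(t,0)$ and
$$\Gamma(x)=\sqrt{\frac2{mH}}\sum_{j=1}^H a_j\,\sigma(\langle w_j,x\rangle+b_j),$$
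with independent $a_j\sim\mathcal N(0,I_m)$ and $(w_j,b_j)\sim\mathcal N(0,I_{d+1})$. For a fixed descriptor $\Psi_0$, possibly zero, put
$$\Psi=\Psi_0+\Gamma,\qquad L=\mathrm{Lip}(\Psi_0)+\sqrt{d/m}.$$

The identity $t=\sigma(t)-\sigma(-t)$ and the symmetry of the weights give
$$\tfrac12|x-y|^2\le\mathbb E|\Gamma(x)-\Gamma(y)|^2\le|x-y|^2.\tag{2}$$
So $\Gamma$ reports the pixel error correctly on average for a student chosen in advance. The difficulty is a student chosen after seeing $\Gamma$.

We measure the smoothness of the error $V=G-F$ through its Hermite expansion $V=\sum_{j\ge0}V_j$, and write $V_{>r}=\sum_{j>r}V_j$.

**Theorem 2.** *Let $F$ satisfy Assumption 1, and let $r\ge\log(dL/\lambda)$ be an integer. Put*
$$h=\lambda/\sqrt r,\qquad N=dLr/\lambda,$$
*and let $H\ge N^C$. With probability at least $1-3e^{-d}$ over $\Gamma$, every generator $G$ satisfies, with $V=G-F$,*
$$c\sqrt h\,\big\||V|\wedge h\big\|\ \le\ \mathtt{PFD}_\Psi(F,G)+L\|V_{>r}\|+N^C\sqrt\beta.\tag{3}$$

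The proof is in Appendix C. The theorem holds for $m=1$, and for diffusion teachers its last term is $N^Ce^{-d/2}$. Inequality (3) is an uncertainty principle: an error that is invisible in feature space must oscillate rapidly as a function of the seed.

**Idea of the proof.** Errors of degree $r$ form a space of dimension $d\binom{d+r}{r}$, which can far exceed the number of weights in $\Gamma$. A union bound over students is therefore unavailable.

We instead examine a small random hypercube of seeds, of dimension $k\asymp\log N$. On this cube, a degree-$r$ error looks like a polynomial of degree $k/100$, so it has far fewer coefficients than the cube has vertices. The creases of $\Gamma$ supply nearly independent randomness at well-separated vertices. A union bound thus succeeds on the cube, and averaging over cubes gives (3).

## 4 Consequences and Limits

This section turns Theorem 2 into a certificate (Section 4.1), shows that it is sharp (Section 4.2), and isolates the role of shared noise (Section 4.3). Proofs are in Appendix D.

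### 4.1 Certifying Generalization

**Corollary 1.** *On the event of Theorem 2, every generator $G$ satisfies*
$$W_2(F_\#\gamma,G_\#\gamma)\le\mathtt{PFD}_{\mathrm{id}}(F,G)\le\frac{Cr^{3/4}}{\lambda^{3/2}}\Big(\mathtt{PFD}_\Psi(F,G)+L\|V_{>r}\|+N^C\sqrt\beta\Big).$$

Fix $\varepsilon\le1/2$ and $B\ge1$. In each regime below, assume $N^C\sqrt\beta\le\varepsilon$ and consider students with $\mathtt{PFD}_\Psi\le\varepsilon$.

**Rapidly decaying spectra.** Suppose $\|V_{>j}\|\le Be^{-\sqrt j/B}$ for all $j$. Taking $r=\lceil B^2\log^2(dLB/(\lambda\varepsilon))\rceil$ gives
$$W_2\le C(B/\lambda)^{3/2}\,\varepsilon\,\log^{3/2}\frac{dLB}{\lambda\varepsilon}.$$
Up to a polylogarithmic factor, one feature certifies as much as all $d$ pixels.

**Finite smoothness.** Suppose $\|V_{>j}\|\le Bj^{-s/2}$ with $s>3/2$. Taking $r=\lceil(LB/\varepsilon)^{2/s}+\log(dL/\lambda)\rceil$ gives
$$W_2\le C\lambda^{-3/2}\Big((LB)^{3/(2s)}\varepsilon^{1-3/(2s)}+\varepsilon\log^{3/4}(dL/\lambda)\Big).$$

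### 4.2 Sharpness of the Trade-off

**Theorem 3.** *Let $m=1$ and $F(z)=\tau z$ with $\tau\in(0,1]$. Let $r\ge1$, $\lambda=\tau/4$, $h=\lambda/\sqrt r$, $H\ge2d$ and $\delta\in(0,1/2]$. Take $\Psi_0(x)=L_0x_1$, where $L_0=Cdh^{-3/2}$. With probability at least $0.9-2e^{-d}$, there is a generator $G$ with $\delta\le|V|\le2\delta$ everywhere and*
$$\mathtt{PFD}_\Psi(F,G)=0,\qquad W_2(F_\#\gamma,G_\#\gamma)\ge\delta,\qquad L\|V_{>r}\|\le C\sqrt h\,(\delta\wedge h).$$

Theorem 2 applies to this example when $r\ge C\log(d/\tau)$ and $H\ge N^C$. Its last term is negligible when $r$, $1/\tau$ and $1/\delta$ are at most polynomial in $d$. Hence the high-frequency term in (3) cannot be removed, and neither the factor $\sqrt h$ nor the cap at $h$ can be improved in order.

### 4.3 The Role of Shared Noise

**Example 2.** Let $d$ be even, $m=1$ and $\Psi=\Gamma$. Take $F(z)=z/2$ and $G(z)=Qz/\sqrt2$, where $Q$ sets half of the pixels to zero. Then $W_2\ge1/\sqrt8$. Yet the distribution functions $R_F,R_G$ of the two features satisfy, at every width,
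$$\mathbb E_\Gamma\int(R_F-R_G)^2\le C/\sqrt d.$$

The feature laws thus merge as $d\to\infty$. For the same teacher, Corollary 1 shows that every affine generator at constant pixel distance has $\mathtt{PFD}_\Psi\ge c(\log d)^{-3/4}$ for large $d$.

## 5 Discussion & Conclusion

**Pairing can replace injectivity.** A descriptor may discard almost everything about each image and still lose little about a smooth generator. Because (3) is uniform over students, it also covers distillation that minimizes a paired feature loss against the same descriptor.

**What is not proved.** We have not verified the hypothesis of Theorem 1 for any trained checkpoint. Theorem 2 needs a random component in the descriptor, and its width exponent is large. The students in Theorem 3 are general generators. It remains open whether the high-frequency term is needed when the student is itself an exact probability flow.

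## 6 Impact Statement

These results support auditing generative models with few features. They also indicate that features released together with their seeds may reveal much more about a model than the features alone.

## References

- [BJPD17] A. Bora, A. Jalal, E. Price, A. Dimakis. Compressed sensing using generative models. ICML, 2017.
- [CEP26] S. Chewi, K. Eichinger, A.-A. Pooladian. Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.
- [CPZ25] S. Chewi, A.-A. Pooladian, M. S. Zhang. Stability of the Kim–Milman flow map. arXiv:2511.01154.
- [CS09] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.
- [Dre69] A. Dress. Newman's theorems on transformation groups. Topology, 1969.
- [EYWR18] A. Eftekhari, H. L. Yap, M. Wakin, C. Rozell. Stabilizing embedology: geometry-preserving delay-coordinate maps. Phys. Rev. E, 2018.
- [Geu+23] P. Geuchen et al. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv, 2023.
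- [Heu+17] M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. NeurIPS, 2017.
- [KeM22] Z. Kelley, R. Meka. Random restrictions and PRGs for PTFs in Gaussian space. CCC, 2022.
- [KM12] Y.-H. Kim, E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. Math. Ann., 2012.
- [KRRA22] B. Kivva, G. Rajendran, P. Ravikumar, B. Aragam. Identifiability of deep generative models without auxiliary information. NeurIPS, 2022.
- [Kyn+23] T. Kynkäänniemi et al. The role of ImageNet classes in Fréchet inception distance. ICLR, 2023.
- [LMN93] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.
- [MS23] D. Mikulincer, Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. Geometric Aspects of Functional Analysis, 2023.
- [Pit78] L. Pitt. Local times for Gaussian vector fields. Indiana Univ. Math. J., 1978.
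- [Son+21] Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
- [SYC91] T. Sauer, J. Yorke, M. Casdagli. Embedology. J. Stat. Phys., 1991.
- [Tak81] F. Takens. Detecting strange attractors in turbulence. Lecture Notes in Math. 898, 1981.
- [Ver18] R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
- [Zha+25] H. Zhang, Z. Huang, S. Chen, J. Zhou, Z. Zhang, P. Wang, Q. Qu. Understanding generalization in diffusion distillation via probability flow distance. arXiv:2505.20123.

---

# Appendix

Appendix A reviews earlier work and credits the tools we borrow. Appendices B, C and D contain the proofs for Sections 2, 3 and 4.

## A Related Works

### A.1 Stability of the Probability Flow

The map $\Phi_p$ is the heat flow transport of Kim and Milman [KM12]. When one distribution is regular, $\mathtt{PFD}_{\mathrm{id}}$ is bounded above in terms of relative Fisher information [CPZ25], and by $W_2$ up to a logarithm [CEP26]. Those results show that close distributions receive a small score. We prove the opposite implication, which is immediate for $\Psi=\mathrm{id}$ and is the one that a non-injective descriptor puts in doubt.

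### A.2 Recovery from Few Observables

Delay embedding theorems recover a finite-dimensional state from a generic scalar observable along a trajectory [Tak81, SYC91]. Stable versions appear in [EYWR18]. Compressed sensing with a generative prior uses a number of measurements that grows with the latent dimension [BJPD17]. In these works the dynamics or the generator is fixed. Here the generator is the unknown and ranges over an infinite-dimensional class.

Combining analyticity with piecewise affine structure, as in Theorem 1, is also the key to the identifiability results of [KRRA22]. There the piecewise affine map is a decoder, subject to an injectivity condition.

### A.3 Tools

The last step of Theorem 1 is Newman's theorem on periodic transformations, proved by a degree argument in the manner of [Dre69]. Degree reduction under random restrictions goes back to [LMN93], and a Gaussian version appears in [KeM22]. Lemma 2 is a dimension-free form of local nondeterminism [Pit78] for the arc-cosine kernel [CS09]. For bounds like Lemma 3, see [Geu+23]. Bernstein's inequality, Gaussian concentration, Dudley's bound and covering numbers of VC classes are used as in [Ver18].

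## B Proofs in Section 2

**Proof of Lemma 1.** The field $b$ in (1) is real-analytic and satisfies $|b|\le R$. Its Jacobian $\nabla_yb$ is $d\cdot s$ times the covariance of a probability measure on the ball. This matrix is positive semidefinite and bounded for $s\in[0,1/\tau]$.

The flow is therefore a global, orientation-preserving analytic diffeomorphism. It satisfies $|y_s-y_0|\le Rs$ and $\frac d{ds}|y_s-y_s'|^2\ge0$, which give the two inequalities. Finally, $b(s,y)=\mathbb E[x_0\mid z+sx_0=y]$. So the law of $z+sx_0$ solves the continuity equation for $b$ and is transported by its flow. ∎

**Proof of Theorem 1.** Symmetry and the triangle inequality come from $L^2(\gamma)$. We repeatedly use that real-analytic maps on $\mathbb R^d$ that agree on a set of positive measure agree everywhere.

*Part 1.* Suppose $\mathtt{PFD}_\Psi(p,q)=0$. By Lemma 1, $T=\Phi_q\circ\Phi_p^{-1}$ is an orientation-preserving analytic diffeomorphism with $\Psi\circ T=\Psi$. It suffices to show $T=\mathrm{id}$.

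- *$T$ permutes the branches.* For each $i$, some $E_i\cap T^{-1}(E_j)$ has positive measure. There $\psi_j\circ T=\psi_i$, so this identity holds everywhere. The branches are distinct, so $i\mapsto j$ is a permutation. Hence $T^{n!}$ preserves every branch.

- *$T$ has finite order.* The injective map $T^{n!}$ preserves each finite fiber of the stacked map, so every point is periodic. For some $a\ge1$, the fixed set of $T^a$ has positive measure. Thus $T^a=\mathrm{id}$.

- *$T$ has bounded displacement.* Let $\tau,\tau'$ be the noise levels of $p,q$. Lemma 1 gives $T(x)=(\tau'/\tau)x+O(1)$. Iterating $a$ times forces $\tau'=\tau$.

- *$T$ is the identity.* If not, replace $T$ by a power of prime order $a$, and put $S=\frac1a\sum_{i=0}^{a-1}T^i$. Since $S-\mathrm{id}$ is bounded, $S$ is proper and has degree one. The fixed set of $T$ is null, and so is its image under $S$. By Sard's theorem, $S$ has a regular value outside that image. Because $S\circ T=S$, the preimage of this value is a union of orbits of size $a$. Because $\det DT>0$, the sign of $\det DS$ is constant on each orbit. So $a$ divides the degree of $S$, a contradiction.

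*Part 2.* Write $\psi_i(x)=A_ix+c_i$. If $v\neq0$ and $A_iv=0$ for all $i$, then $\partial_v\Psi=0$ almost everywhere, so $v$ is blind. Without a blind direction, the stacked map is therefore injective, and Part 1 applies.

Conversely, let $v$ be blind and let $q$ be $p$ translated by $v$. By (1), its trajectories are $y_s+sv$. Thus $\Phi_q=\Phi_p+v$ and $\mathtt{PFD}_\Psi(p,q)=0$. ∎

## C Proofs in Section 3

Let $\mathbb B$ be the closed ball of radius $6$ about the origin. For $x\in\mathbb R^d$, write $\bar x=(x,1)$ and $\hat x=\bar x/|\bar x|$.

### C.1 Three Lemmas

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\Delta\in(0,1]$, and let $x_i,y_i\in\mathbb B$, $i\le n$, satisfy*
$$|x_i-x_{i'}|\ge\Delta,\qquad |x_i-y_{i'}|\ge\Delta\qquad(i\ne i').$$
*Let $J$ be a positive integer with $J\Delta^2\ge C_0\log(2nJ)$. For $\omega\sim\mathcal N(0,I_{d+1})$, put $\nu_i=\sigma(\langle\omega,\bar x_i\rangle)-\sigma(\langle\omega,\bar y_i\rangle)$ and $K_{ii'}=2\,\mathbb E\,\nu_i\nu_{i'}$. Then*
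$$K\succeq cJ^{-3/2}\,\mathrm{diag}(s_i^2),\qquad s_i=1\wedge\sqrt J\,|x_i-y_i|.$$

No separation is required among the $y_i$. This is what allows degenerate students.

*Proof.* Discard the indices with $x_i=y_i$. The arc-cosine formula [CS09] states that
$$2\,\mathbb E\,\sigma(\langle\omega,\bar x\rangle)\sigma(\langle\omega,\bar y\rangle)=|\bar x||\bar y|\,\chi(\langle\hat x,\hat y\rangle),\qquad \chi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{\pi}.$$
We have $\chi(0)=1/\pi$, $\chi'(0)=1/2$ and $\chi''(t)=1/(\pi\sqrt{1-t^2})$. Hence $\chi(t)=\sum_jc_jt^j$ with all $c_j\ge0$, and $c_j\ge cj^{-5/2}$ for even $j\ge2$. With $f_j(x)=|\bar x|\,\hat x^{\otimes j}$, it follows that for $\alpha\in\mathbb R^n$,
$$\alpha^\top K\alpha=\sum_jc_j|X_j|^2,\qquad X_j=\sum_i\alpha_i\big(f_j(x_i)-f_j(y_i)\big).$$
It suffices to show $|X_j|^2\ge c\sum_i\alpha_i^2s_i^2$ for each even $j\in[J,2J]$. Fix such a $j$.

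For $x,y\in\mathbb B$ we have $c|x-y|\le\angle(\hat x,\hat y)\le\pi-c$. By taking $C_0$ large, we make $j^{-1/2}$ an arbitrarily small multiple of $\Delta$.

Let $\theta_i$ be the unit vector at angle $j^{-1/2}$ from $\hat x_i$, on the great circle through $\hat x_i$ and $\hat y_i$, on the side away from $\hat y_i$. Define
$$\varphi_i(x)=\langle\theta_i^{\otimes j},f_j(x)\rangle=|\bar x|\,\langle\theta_i,\hat x\rangle^j\ge0.$$

*Diagonal terms.* We have $\varphi_i(x_i)\ge\cos^j(j^{-1/2})\ge1/2$. Put $v=|x_i-y_i|$ and $\vartheta=\angle(\hat x_i,\hat y_i)\ge cv$.

Suppose $j^{-1/2}+\vartheta<\pi/2$. On $[j^{-1/2},\pi/2)$ the derivative of $\log\cos$ is at most $-j^{-1/2}$. Also $|\bar y_i|/|\bar x_i|\le e^v$. Therefore
$$\varphi_i(y_i)/\varphi_i(x_i)\le e^{v-\sqrt j\,\vartheta}\le e^{-c\sqrt j\,v}.$$
Otherwise $|\langle\theta_i,\hat y_i\rangle|\le1-c$, and the ratio is at most $Ce^{-cj}\le1/2$. In both cases,
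$$\varphi_i(x_i)-\varphi_i(y_i)\ge cs_i.$$

*Off-diagonal terms.* If $x\in\mathbb B$ and $|x-x_i|\ge\Delta/2$, then $\angle(\theta_i,\hat x)\in[c\Delta,\pi-c]$. On this region,
$$|\varphi_i|+|\nabla\varphi_i|\le\eta:=CJe^{-cJ\Delta^2}.$$
Likewise $|\langle\theta_i,\theta_{i'}\rangle|^j\le\eta$ for $i\ne i'$.

Fix $i'\ne i$. If $|x_{i'}-y_{i'}|\le\Delta/2$, the segment from $x_{i'}$ to $y_{i'}$ lies in the region. Otherwise $s_{i'}=1$, and both endpoints lie in the region. Either way,
$$|\varphi_i(x_{i'})-\varphi_i(y_{i'})|\le\eta s_{i'}.$$

*Conclusion.* Let $Y=\sum_i\alpha_is_i\theta_i^{\otimes j}$. Then
$$\langle X_j,Y\rangle\ge(c-n\eta)\sum_i\alpha_i^2s_i^2,\qquad |Y|^2\le(1+n\eta)\sum_i\alpha_i^2s_i^2.$$
For large $C_0$ we have $n\eta\le c/2$, and Cauchy–Schwarz finishes the proof. ∎

**Lemma 3.** *If $H\ge2d$, then $\mathrm{Lip}(\Gamma)\le C\sqrt{d/m}$ with probability at least $1-2e^{-d}$.*

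*Proof.* With probability at least $1-e^{-d}$, the matrix with rows $w_j$ has operator norm at most $3\sqrt H$. Condition on such hidden weights. Then $\mathrm{Lip}(\Gamma)\le\sqrt{2/m}\,\sup X$, where
$$X(\alpha,v,S)=H^{-1/2}\sum_{j\in S}\langle a_j,\alpha\rangle\langle w_j,v\rangle.$$
Here $\alpha,v$ are unit vectors, and $S$ ranges over the sets $\{j:\langle w_j,x\rangle+b_j>0\}$. These sets form a class of VC dimension at most $d+1$. The Gaussian process $X$ has variance at most $9$.

Take $\epsilon$-nets for $\alpha$ and $v$. For each $v$ in the net, cover the sets $S$ in $L^2$ of the measure $H^{-1}\sum_j\langle w_j,v\rangle^2\delta_j$, whose mass is at most $9$. The VC covering bound shows that the index set has covering numbers at most $(C/\epsilon)^{Cd}$ in the canonical metric. Dudley's bound and Gaussian concentration give $\sup X\le C\sqrt d$ with probability at least $1-e^{-d}$. ∎

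**Lemma 4.** *Let $\xi$ be a Gaussian vector with any mean and with covariance $\Sigma\succeq\mathrm{diag}(v_i)$, where $0\le v_i\le v_*$ and $v_*>0$. Then for $t>0$,*
$$\mathbb P\Big(|\xi|^2<\tfrac12\sum_iv_i-2tv_*\Big)\le e^{-t}.$$

*Proof.* The Gaussian integral and the bound $\log(1+x)\ge x/2$ on $[0,1]$ give
$$\mathbb E\,e^{-|\xi|^2/(2v_*)}\le\det(I+\Sigma/v_*)^{-1/2}\le\prod_i(1+v_i/v_*)^{-1/2}\le e^{-\sum_iv_i/(4v_*)}.$$
Apply Markov's inequality. ∎

### C.2 Proof of Theorem 2

Let $A\ge1$ be an absolute constant, fixed in Step 5. Below, $c$ and $C$ do not depend on $A$, while the exponents in $N^{O(1)}$ may. Note that $N\ge d\ge2$ and $h\le1$. Set
$$\ell=\lceil A\log_2N\rceil,\qquad k=100\ell,\qquad U=\{\pm1\}^k,\qquad n=2^k=N^{O(1)},\qquad \rho^2=\frac{\log N}{2r}.$$
The hypothesis on $r$ gives $\log N\le r+\log r\le2r$, so $\rho\le1$. Write $\|\cdot\|_U$ for the root mean square over $U$. The entropy bound for binomial sums gives
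$$D:=\sum_{i\le\ell}\binom ki\le2^{0.09k},\qquad\sum_{i\le k/10}\binom ki\le2^{0.47k}.\tag{4}$$

**Step 1: Random cubes of seeds.** Draw independent $g_0,\dots,g_k\sim\gamma$, independently of $\Gamma$, and put
$$z_u=\sqrt{1-\rho^2}\,g_0+\frac{\rho}{\sqrt k}\sum_{i=1}^ku_ig_i,\qquad x_u=F(z_u)\qquad(u\in U).$$
Each $z_u$ has law $\gamma$. The correlation of $z_u$ and $z_{u'}$ is
$$\varrho(u,u')=1-\rho^2+\frac{\rho^2}k\sum_iu_iu_i'.$$
If $u,u'$ have Hamming distance at least $k/10$, then $1-\varrho(u,u')\ge\rho^2/5$. Put
$$\Delta=\lambda\rho/\sqrt{20}=h\sqrt{(\log N)/40}\le1.$$

Call the cube *regular* if $|z_u|\le4$ for all $u$, and $|x_u-x_{u'}|\ge2\Delta$ for all pairs at Hamming distance at least $k/10$. By Assumption 1 and the bound $\mathbb P(|z|>4)\le e^{-9d/2}$, the cube is irregular with probability at most $2n^2\beta$. On a regular cube, every generator takes values of norm at most $5$.

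**Step 2: Degree reduction.** For an error $V$, put $f(u)=V(z_u)$. Let $f_{\le\ell}$ and $f_{>\ell}$ be its parts of Walsh degree at most $\ell$ and above $\ell$. We claim that
$$\mathbb E\|f_{>\ell}\|_U^2\le\|V_{>r}\|^2+N^{1/2-A}\|V\|^2.\tag{5}$$

Mehler's formula gives $\mathbb E\langle f(u),f(u')\rangle=\sum_j\|V_j\|^2\varrho(u,u')^j$. Let $S_j$ be the symmetric difference of $j$ independent subsets of $\{1,\dots,k\}$, each empty with probability $1-\rho^2$ and otherwise a uniform singleton. Then $\varrho(u,u')^j=\mathbb E\prod_{i\in S_j}u_iu_i'$. Taking Walsh coefficients,
$$\mathbb E|\hat f(S)|^2=\sum_j\|V_j\|^2\,\mathbb P(S_j=S).$$
The size of $S_j$ is at most a $\mathrm{Binomial}(j,\rho^2)$ variable. For $j\le r$, this gives
$$\mathbb P(|S_j|>\ell)\le2^{-\ell}(1+\rho^2)^r\le N^{1/2-A},$$
which proves (5).

**Step 3: One polynomial on one cube.** Fix a regular cube and a nonzero polynomial $P:U\to\mathbb R^d$ of degree at most $\ell$. Let $\Pi$ be the projection onto $\mathbb B$, and put
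$$y_u=\Pi(x_u+P(u)),\qquad\delta_u=|P(u)|\wedge h.$$
If the projection is active, both $|P(u)|$ and $|y_u-x_u|$ are at least $1$. Thus $\delta_u=|y_u-x_u|\wedge h$ in all cases.

By Cauchy–Schwarz on the Walsh expansion, $\max_u|P(u)|^2\le D\|P\|_U^2$. Since $(a\wedge h)/a$ is nonincreasing in $a$, this implies
$$\max_u\delta_u^2\le\frac Dn\sum_u\delta_u^2.\tag{6}$$

*Separated groups.* By (4), greedy coloring splits $U$ into at most $2^{0.47k}$ classes with pairwise Hamming distances at least $k/10$. Within a class, each $y_u$ is at distance less than $\Delta$ from at most one $x_{u'}$. Join $u$ to that $u'$ when $u'\ne u$. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable.

We obtain at most $M:=3\cdot2^{0.47k}$ groups, each satisfying the separation hypotheses of Lemma 2.

*Covariance.* Take $J=\lceil C_1A/h^2\rceil$. We have $J\Delta^2\ge C_1A(\log N)/40$ and $\log n\le200A\log N$. So $J\Delta^2\ge C_0\log(2nJ)$ for a large absolute constant $C_1$. On each group, Lemma 2 gives
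$$K\succeq\kappa\,\mathrm{diag}(\delta_u^2),\qquad\kappa:=cA^{-3/2}h\le1.$$

Let $\nu_{j,u}=\sigma(\langle w_j,y_u\rangle+b_j)-\sigma(\langle w_j,x_u\rangle+b_j)$ and $\hat K_{uu'}=\frac2H\sum_j\nu_{j,u}\nu_{j,u'}$. Then $\mathbb E\hat K=K$. Also,
$$|\nu_{j,u}|\le|\langle w_j,y_u-x_u\rangle|,\qquad|y_u-x_u|\le12\,\delta_u/h.$$
By Bernstein's inequality, $|\hat K_{uu'}-K_{uu'}|\le\frac{\kappa}{2n}\delta_u\delta_{u'}$ for all pairs, except with probability at most $2n^2\exp(-cH\kappa^2h^4/n^2)$.

Put $t=n/(8MD)$, so that $2^{0.44k}/24\le t\le n$. Once $H$ exceeds a sufficiently large power of $N$, the last probability is at most $e^{-t}$. Outside this exceptional event, $\hat K\succeq\frac\kappa2\mathrm{diag}(\delta_u^2)$ on every group.

*Lower tail.* Condition on such hidden weights. For each output coordinate $i\le m$, the vector $\big(\sqrt m\,(\Psi(y_u)-\Psi(x_u))_i\big)_{u}$ is Gaussian with covariance $\hat K$. The fixed descriptor $\Psi_0$ affects only its mean.

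Apply Lemma 4 to each group and each coordinate, with $v_*=\frac\kappa2\max_u\delta_u^2$. Sum over groups, average over coordinates, and use (6). Except with total probability at most $(mM+1)e^{-t}$, we obtain
$$\sum_u|\Psi(y_u)-\Psi(x_u)|^2\ge\frac\kappa2\Big(\frac12\sum_u\delta_u^2-2tM\max_u\delta_u^2\Big)\ge\frac\kappa8\sum_u\delta_u^2.\tag{7}$$
Inequality (7) is trivial for $P=0$.

**Step 4: A net of polynomials on most cubes.** The polynomials of degree at most $\ell$ with $\|P\|_U\le10$ form a Euclidean ball of dimension $dD$. Fix an $e^{-d}$-net $\mathcal M$ of this ball with $\log|\mathcal M|\le3d^2D$. Since $2^k\ge d^{100}$, we have $\log|\mathcal M|\le3\cdot2^{0.11k}$. As $t\ge2^{0.44k}/24$ and $k\ge100$,
$$|\mathcal M|\,(mM+1)\,e^{-t}\le e^{-2d}.$$

Call a cube *good* for $\Gamma$ if it is regular and (7) holds for all $P\in\mathcal M$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-d}$ over $\Gamma$,
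$$\mathbb P(\text{the cube is not good}\mid\Gamma)\le2n^2\beta+e^{-d}\le3n^2\beta.$$
Fix a $\Gamma$ with this property that also satisfies Lemma 3, so that $\mathrm{Lip}(\Psi)\le CL$. This event has probability at least $1-3e^{-d}$, and it does not refer to any student.

**Step 5: All students.** Let $G$ be any generator, and put $V=G-F$ and $f(u)=V(z_u)$. On a good cube $\|f\|_U\le10$, so some $P\in\mathcal M$ is within $e^{-d}$ of $f_{\le\ell}$. Since $G(z_u)=x_u+f(u)$ lies in $\mathbb B$, we have $|G(z_u)-y_u|\le|f(u)-P(u)|$.

Inequality (7) and the triangle inequality therefore give, for every cube,
$$\sqrt{\kappa/8}\,\big\||f|\wedge h\big\|_U\le\big\|\Psi(G(z_u))-\Psi(F(z_u))\big\|_U+CL\big(\|f_{>\ell}\|_U+e^{-d}\big)+\mathbf 1_{\{\text{not good}\}}.$$
Take $L^2$ norms over the cube. Each $z_u$ has law $\gamma$, so (5) yields
$$\sqrt{\kappa/8}\,\big\||V|\wedge h\big\|\le\mathtt{PFD}_\Psi(F,G)+CL\|V_{>r}\|+CLN^{1/4-A/2}\|V\|+N^{O(1)}\sqrt\beta.\tag{8}$$

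It remains to absorb the third term. Since $|V(z)|\le2+2|z|$, splitting at $|z|=4$ gives
$$\|V\|\le\frac{10}h\big\||V|\wedge h\big\|+Ce^{-d}.\tag{9}$$
Insert (9) into (8), and use $Lh^{-3/2}\le N^{3/2}$. The resulting multiple of $\||V|\wedge h\|$ on the right is at most $CA^{3/4}N^{7/4-A/2}$ times the left side. Since $N\ge2$, a large absolute constant $A$ makes this factor at most $1/2$. Subtracting it proves (3). ∎

## D Proofs in Section 4

**Proof of Corollary 1.** The pair $(F(z),G(z))$ is a coupling, so $W_2\le\|V\|=\mathtt{PFD}_{\mathrm{id}}(F,G)$. Now combine (9) with (3). ∎

**Proof of Theorem 3.** By Lemma 3, with probability at least $1-2e^{-d}$ we have $\Lambda:=\mathrm{Lip}(\Gamma)\le C\sqrt d\le L_0/2$.

*The student.* For each $z$, the contraction principle gives a unique solution $\eta(z)$ of
$$L_0\eta=\Gamma(F(z))-\Gamma(F(z)+\delta e_2+\eta e_1).$$
It is continuous in $z$ and satisfies $|\eta|\le2\Lambda\delta/L_0\le\delta$. Put $G=F+\delta e_2+\eta e_1$. Then $G$ is a generator, $\Psi\circ G=\Psi\circ F$, and $\delta\le|V|\le2\delta$. The means of the second coordinates differ by $\delta$, so $W_2\ge\delta$.

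Let $\xi=\Gamma(F+\delta e_2)-\Gamma(F)$. Then $|L_0\eta+\xi|\le\Lambda|\eta|\le Ch^{3/2}\delta$. Since $L\le2L_0$ and $V_{>r}=\eta_{>r}e_1$,
$$L\|V_{>r}\|\le2\|\xi_{>r}\|+Ch^{3/2}\delta.\tag{10}$$

*The tail of $\xi$.* The output weights are independent and centered, so $\mathbb E\|\xi_{>r}\|^2=2\,\mathbb E\|\nu_{>r}\|^2$ for a single neuron
$$\nu=\sigma(s\zeta+b+\delta\langle w,e_2\rangle)-\sigma(s\zeta+b).$$
Here $s=\tau|w|/\sqrt d$, and $\zeta=\sqrt d\,\langle w,z\rangle/|w|$ is standard normal given $w$.

Let $I_b(\zeta)=\mathbf 1\{s\zeta+b>0\}$, and let $\zeta'$ have correlation $e^{-1/r}$ with $\zeta$. Mehler's formula gives
$$2(1-e^{-1})\,\|(I_b)_{\ge r}\|^2\le\mathbb E\big(I_b(\zeta)-I_b(\zeta')\big)^2.$$
The integral of the right side over $b\in\mathbb R$ equals $s\,\mathbb E|\zeta-\zeta'|$. Hence
$$\int\|(I_b)_{\ge r}\|^2\,db\le Cs/\sqrt r.\tag{11}$$

The density of $b$ is bounded, so we may use (11) in two ways.

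- Since $\nu=\int_0^{\delta\langle w,e_2\rangle}I_{b+v}\,dv$, Minkowski's inequality gives $\mathbb E_b\|\nu_{>r}\|^2\le C\delta^2\langle w,e_2\rangle^2s/\sqrt r$.
- The Hermite expansion gives $\|g_{>r}\|^2\le r^{-1}\|(g')_{\ge r}\|^2$. Applying this to each ReLU, whose derivative is $s$ times a step function, gives $\mathbb E_b\|\nu_{>r}\|^2\le C(s/\sqrt r)^3$.

Averaging over $w$, we get $\mathbb E\|\xi_{>r}\|^2\le Ch(\delta\wedge h)^2$. By Markov's inequality, $\|\xi_{>r}\|\le C\sqrt h(\delta\wedge h)$ with probability at least $0.9$. Since $h\delta\le\delta\wedge h$, inequality (10) completes the proof. ∎

**Proof of Example 2.** The student is zero on half of the pixels, so $W_2\ge\|(I-Q)F\|=1/\sqrt8$.

Let $X,X'$ be teacher outputs and $Y,Y'$ be student outputs, all from independent seeds. Put $a(x,x')=\mathbb E_\Gamma|\Gamma(x)-\Gamma(x')|$. The one-dimensional energy identity gives
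$$2\,\mathbb E_\Gamma\int(R_F-R_G)^2=2\,\mathbb E\,a(X,Y)-\mathbb E\,a(X,X')-\mathbb E\,a(Y,Y').$$
The function $a$ is invariant under simultaneous rotations. By (2), it is 1-Lipschitz in each argument.

Each of the three pairs lies within expected distance $C/\sqrt d$ of an orthogonal pair of vectors of length $1/2$. The function $a$ takes a single value on all such pairs. That value cancels on the right side, leaving $O(d^{-1/2})$. ∎
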